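# The Round Complexity of Aloha Games with Spatial Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Aloha game with spatial reuse, players on an interference graph adjust their transmission probabilities to meet target rates. This paper determines how many rounds of exchange between neighbors are needed before all players can fix probabilities that deliver a fraction $e^{-\epsilon}$ of their targets, in the worst case over undirected graphs and feasible targets. For maximum degree $\Delta\ge3$, the answer is $\pi\sqrt{2/\epsilon}+\ln^*\Delta+O(1)$ when $\Delta^{-1/2}\le\epsilon\le1$, and it has the same order for all smaller $\epsilon$. With a fixed number $t$ of rounds, the best protocol loses a factor $(e+o(1))\ln^{(t+1)}\Delta$ as $\Delta\to\infty$, where the logarithm is iterated $t+1$ times. Tight bounds in terms of the number $N$ of players are also obtained for $1/N\le\epsilon\le1$. The lower bounds allow randomization, unlimited messages and prior knowledge of the topology. The bounds in terms of $\Delta$ are attained by an explicit weighted average of the best-response iterates.

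## I. Introduction

Aloha games describe how users of a collision channel can meet individual rate requirements without a central controller. In [1], Jin and Kesidis let each user repeatedly choose the transmission probability that would meet its target against the observed activity of the others. Menache and Shimkin [2] study the two equilibria of such a channel and a distributed scheme that converges to the better one. In [3], Lyu, Chew and Wong introduce spatial reuse, so that a player collides only with its neighbors in an interference graph. They show that the best-response iteration started from zero converges to a least fixed point, which they identify as the Nash equilibrium (NE). They leave open the design of distributed rules that adjust the target rates to the feasible region.

Distributed control of Aloha networks has also been studied under other objectives. Kar, Sarkar and Tassiulas [4] show that proportional fairness requires only local information about the topology. Convergent algorithms are given for max-min fairness in [5] and for utility maximization in [6]. In [7], local leaders steer a spatial Aloha network toward its Pareto front.

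To our knowledge, none of these works gives a lower bound on the time needed to meet prescribed targets. How much of the equilibrium throughput can be secured after a few iterations? Could a different protocol, with more information and longer messages, do much better than the iteration of [3]?

This paper answers both questions in the worst case over undirected graphs and feasible targets. Suppose that every player must obtain a fraction $e^{-\epsilon}$ of its target. For maximum degree $\Delta\ge3$ and $\Delta^{-1/2}\le\epsilon\le1$, the optimal number of rounds is
$$\pi\sqrt{2/\epsilon}+\ln^*\Delta+O(1).$$
For smaller $\epsilon$, this expression remains correct up to a constant factor. For networks of at most $N$ players and $1/N\le\epsilon\le1$, the optimal number has order
$$\ln^*N+\min\{\epsilon^{-1/2},\ \epsilon^{-1/4}\sqrt{\ln N}\}.$$
The first bound is attained by running the iteration of [3] unchanged and then averaging its iterates. The averaging matters: the last iterate can need $\Omega(\ln\Delta)$ rounds to deliver even half of the targets.

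On the other hand, limits on locality are well studied in distributed computing. Linial [8] proves an $\Omega(\ln^*N)$ bound for coloring a ring. Local approximability is studied for covering and packing programs in [9] and for max-min linear programs in [10]. From this literature we borrow the use of locally indistinguishable instances on graphs of large girth, and the averaging of iterates is also classical [11]. Notice, however, that coloring needs no communication when the topology is known in advance, whereas our $\ln^*$ bound holds even then. It arises because a player's best response grows exponentially with the load of its neighbors.

Section II states the model, and Section III collects the mathematical tools. Section IV presents the averaging protocol. Section V proves the lower bounds. Section VI combines them, and also treats targets outside the feasible region. Section VII concludes the paper.

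## II. Model for Aloha Games with Limited Rounds

A *network* consists of $N$ players with distinct identifiers and a symmetric $0/1$ interference matrix $\mathbf A$ with zero diagonal. We write $j\sim i$ if $a_{ij}=1$. The degree of player $i$ is $d_i$, and $B(i,t)$ is the set of players within distance $t$ of $i$. The relation $\preceq$ compares vectors componentwise. Under transmission probabilities $q\in[0,1]^N$, player $i$ obtains the throughput
$$T_i(q)=q_i\prod_{j\sim i}(1-q_j).$$

A vector $y$ of positive target rates is *feasible* if $T(\bar q)\succeq y$ for some $\bar q\in[0,1]^N$. The game iteration of [3] is
$$q^{(0)}=0,\qquad q_i^{(m+1)}=\min\Big\{\frac{y_i}{\prod_{j\sim i}(1-q_j^{(m)})},\,1\Big\}. \tag{1}$$
For feasible $y$, induction gives $q^{(m)}\preceq q^{(m+1)}\preceq\bar q$ and shows that the fraction in (1) never exceeds $\bar q_i$. Hence
$$q_i^{(m+1)}\prod_{j\sim i}(1-q_j^{(m)})=y_i \tag{2}$$
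for all $m$. The iterates increase to the NE $q^*\preceq\bar q$, which satisfies $T(q^*)=y$.

Initially each player knows its own target and no other. In one *round*, it may exchange messages of any length with its neighbors. After $t$ rounds it must fix a transmission probability $p_i$. To make the lower bounds as strong as possible, we also grant the players shared randomness and knowledge of $\mathbf A$.

**Definition 1.** A *$t$-round protocol* gives each output $p_i\in[0,1]$ as a function of $i$, $\mathbf A$, a shared random string, and the targets in $B(i,t)$. It has *loss at most $K$* on a network if, for every feasible $y$, it achieves $T(p)\succeq y/K$ with probability greater than $1-1/N$.

The protocols constructed below are deterministic. They need no prior knowledge of $\mathbf A$ beyond a bound on the degrees or on the size. Since $q^{(1)}=y$, each player knows its components of $q^{(0)},\dots,q^{(t+1)}$ after $t$ rounds of (1).

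**Definition 2.** Let $K_t(\Delta)$ be the infimum of the losses that $t$-round protocols can guarantee on all networks with degrees at most $\Delta$. Let $t_{\rm deg}(\Delta,\epsilon)$ be the least $t$ for which some protocol has loss at most $e^\epsilon$ on all these networks. Define $t_{\rm size}(N,\epsilon)$ in the same way for all networks with at most $N$ players.

We write $\ln^{(k)}$ for the $k$-fold natural logarithm, and $\ln^*x$ for the least $k$ with $\ln^{(k)}x\le1$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

## III. Mathematical Foundation

We need two known theorems and one estimate for a scalar recursion. The *girth* of a graph is the length of its shortest cycle.

**Theorem 1 (Erdős and Sachs [12]).** *For all integers $\Delta,g\ge3$, there is a connected $\Delta$-regular graph with girth at least $g$ and at most $\Delta^g$ vertices.*

**Theorem 2 (Carne's bound [13]).** *Let $\mathbf S$ be a real symmetric matrix of spectral radius at most $1$, with $S_{ij}=0$ unless $i\sim j$. Then, for $l\ge1$,*
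$$|(\mathbf S^l)_{ij}|\le2\exp\big(-\operatorname{dist}(i,j)^2/2l\big).$$

Carne's argument gives this form directly. We have $\mathbf S^l=\mathbb E\,P_{|X|}(\mathbf S)$, where $P_k$ is the $k$th Chebyshev polynomial and $X$ is a sum of $l$ independent uniform signs. The $(i,j)$ entry of $P_k(\mathbf S)$ has modulus at most $1$, and it vanishes for $k<\operatorname{dist}(i,j)$. Hoeffding's inequality for $X$ completes the argument.

For $K\ge1$, define $z_m=z_m(K)$ by
$$z_0=0,\qquad z_{m+1}=K e^{z_m-1}. \tag{3}$$
The sequence is nondecreasing because $e^{z-1}\ge z$. Let $\nu(\epsilon,Z)$ be the least $m$ with $z_m(e^\epsilon)\ge Z$. Passage times of order $\epsilon^{-1/2}$ near a fold bifurcation are classical [14]. We give a proof because we need a bounded additive error.

**Lemma 1.**

*(a) For fixed $m\ge1$, $\ln^{(m-1)}z_m(K)=(1+o(1))K/e$ as $K\to\infty$.*

*(b) For $0<\epsilon\le2$ and $Z\ge e$, $\nu(\epsilon,Z)=\pi\sqrt{2/\epsilon}+\ln^*Z+O(1)$.*

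*Proof:* (a) We have $z_1=K/e$. For $m\ge1$ we have $z_m\ge K/e$, so $\ln z_{m+1}=z_m+\ln(K/e)=(1+o(1))z_m$. The claim follows by induction.

(b) Let $M=\nu(\epsilon,e)$, so that $e\le z_M\le e^{e+1}$. For $m\ge M$,
$$e^{z_m-2}\le z_{m+1}-2,\qquad z_{m+1}+2\le e^{z_m+2}.$$
Hence $\nu(\epsilon,Z)=M+\ln^*Z+O(1)$, and it remains to estimate $M$.

Put $s_m=\ln z_m$ and $v(s)=\epsilon+e^s-1-s$. Then $s_1=\epsilon-1$ and $s_{m+1}=s_m+v(s_m)$. Since $v\ge\epsilon$, we have $M=O(1)$ when $\epsilon\ge1/2$. Assume therefore that $\epsilon<1/2$, so that $s_1\in[-1,-1/2]$ and $s_M\in[1,3]$.

For $s\in[-1,1]$ and $\theta\in[0,1]$, Taylor's formula gives
$$\frac{v(s+\theta v(s))}{v(s)}=1+\theta v'(s)+O(v(s)).$$
By convexity, this ratio is at least $1+\theta v'(s)\ge1/e$. Also $v'(s)^2=O(v(s))$. Therefore the function $\Phi(s)=\int_0^s dx/v(x)+\frac12\ln v(s)$ satisfies
$$\Phi(s+v(s))-\Phi(s)=\Big(1-\frac{v'(s)}2\Big)+\frac{v'(s)}2+O(v(s))=1+O(v(s)).$$
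Sum this over $s=s_1,\dots,s_{M-1}$. The errors total $O(s_M-s_1)=O(1)$. On $[-1,-1/2]\cup[1,3]$, the function $v$ lies between two positive constants. Consequently,
$$M=\int_{-1}^1\frac{dx}{v(x)}+O(1).$$

Let $u(x)=\epsilon+x^2/2$. On $[-1,1]$ we have $v=\Theta(u)$ and $v-u=x^3/6+O(x^4)$. Thus
$$\frac1v=\frac1u-\frac{v-u}{u^2}+\frac{(v-u)^2}{u^2v}=\frac1u-\frac{x^3}{6u^2}+O(1).$$
The odd term integrates to zero. The integral of $1/u$ is $2\sqrt{2/\epsilon}\,\arctan(1/\sqrt{2\epsilon})=\pi\sqrt{2/\epsilon}+O(1)$. $\blacksquare$

## IV. Averaging the Game Iteration

### A. The Averaging Protocol

Fix $K\ge1$ and $t\ge0$, and put $n=t+1$. Using the sequence (3), define positive weights $\mu_0,\dots,\mu_{n+1}$ by
$$\mu_{m+1}=\frac{\mu_m}{z_{m+1}},\qquad \sum_{m=0}^{n}\mu_m=1.$$
The weights depend only on $K$ and $t$. Each player runs (1) for $t$ rounds and outputs
$$p_i=\frac1b\Big(\sum_{m=0}^{n}\mu_m q_i^{(m)}+\mu_{n+1}\Big),\qquad b=1+\mu_{n+1}. \tag{4}$$

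**Proposition 1.** *If $z_{t+2}(K)\ge\Delta+1$, then protocol (4) has loss at most $K$ on every network with degrees at most $\Delta$.*

*Proof:* Let $y$ be feasible. The weighted inequality of arithmetic and geometric means gives
$$b(1-p_j)=\sum_{m=0}^n\mu_m(1-q_j^{(m)})\ge\prod_{m=0}^n(1-q_j^{(m)})^{\mu_m}.$$
Since $q_i^{(0)}=0$ and $q_i^{(n+1)}\le1$, we may also shift the index in (4) before applying the same inequality:
$$bp_i\ge\sum_{m=0}^n\mu_{m+1}q_i^{(m+1)}=\sum_{m=0}^n\mu_m\frac{q_i^{(m+1)}}{z_{m+1}}\ge\prod_{m=0}^n\Big(\frac{q_i^{(m+1)}}{z_{m+1}}\Big)^{\mu_m}.$$
Multiply this inequality by the previous one for all $j\sim i$, and apply (2). The result is
$$\ln\frac{y_i}{T_i(p)}\le(\Delta+1)\ln b+\sum_{m=0}^n\mu_m\ln z_{m+1}.$$
The first term is at most $z_{n+1}\mu_{n+1}=\mu_n$. By (3), the second equals
$$\ln K-1+\sum_{m=1}^n\mu_mz_m=\ln K-1+\sum_{m=1}^n\mu_{m-1}=\ln K-\mu_n.$$
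Their sum is at most $\ln K$. $\blacksquare$

This proof does not use the symmetry of $\mathbf A$. Proposition 1 therefore also covers directed interference, with $\Delta$ bounding the number of interferers of each player.

### B. Comparison with the Last Iterate

The last iterate gives no comparable guarantee, even if all targets are first multiplied by a safety factor $\theta\in(0,1]$. Consider a hub, player $0$, with $\Delta$ neighbors, each of which is paired with one further neighbor of its own. Give the hub the target $2^{-\Delta-1}$ and everyone else the target $1/8$. These targets are feasible, as $\bar q_i\equiv1/2$ shows.

Run (1) with targets $\theta y$. Since $T(q^{(m)})\preceq\theta y$, delivering $y/2$ requires $\theta\ge1/2$. For paired players $j$ and $k$, we then have
$$q_j^{(m+1)}-q_j^{(m)}\ge\tfrac1{16}\big(q_k^{(m)}-q_k^{(m-1)}\big),$$
and so $q_j^{(m)}-q_j^{(m-1)}\ge16^{-m}$. By (2),
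$$T_0(q^{(m)})=\theta y_0\prod_{j\sim0}\frac{1-q_j^{(m)}}{1-q_j^{(m-1)}}\le y_0\exp(-\Delta16^{-m}).$$
The hub therefore needs $m\ge\log_{16}\Delta$ iterations to obtain half of its target. Protocol (4) needs only $\ln^*\Delta+O(1)$.

## V. Lower Bounds for All Protocols

### A. Targets That Look Feasible Everywhere

Let $y^\circ$ be the throughput vector under the proportionally fair probabilities $1/(d_i+1)$ [4]. For every $q\in[0,1]^N$,
$$\prod_iT_i(q)=\prod_iq_i(1-q_i)^{d_i}\le\prod_iy_i^\circ. \tag{5}$$
Hence $\lambda y^\circ$ is infeasible for $\lambda>1$. If it nevertheless looks feasible on every ball, then every protocol must lose a factor $\lambda$ on some feasible instance.

**Lemma 2.** *Suppose that for each player $i$ there is $q\in[0,1)^N$ with $T_j(q)\ge\lambda y_j^\circ$ for all $j\in B(i,t+1)$. If a $t$-round protocol has loss at most $K$ on this network, then $K\ge\lambda$.*

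*Proof:* Suppose that $K<\lambda'<\lambda$. For each $i$, raise the zero components of the given $q$ slightly, so that $q\in(0,1)^N$ and still $T_j(q)\ge\lambda'y_j^\circ$ on $B(i,t+1)$. Let $y^{[i]}$ equal $\lambda'y^\circ$ on this ball and $T(q)$ elsewhere. Then $y^{[i]}$ is positive and feasible.

Run the protocol on $\lambda'y^\circ$. For each random string, the outputs of $i$ and its neighbors are the same as on $y^{[i]}$. Hence $T_i(p)\ge\lambda'y_i^\circ/K>y_i^\circ$ with probability greater than $1-1/N$. By the union bound, some outcome satisfies these inequalities for all $i$ at once. This contradicts (5). $\blacksquare$

### B. Networks of Large Degree

The sequence (3), which gave the weights of the protocol, also gives the hard instances.

**Proposition 2.** *Let $\Delta\ge3$, $\kappa\ge1$ and $1\le Z\le\Delta/2$, and suppose that $z_{t+2}(\kappa)\le Z$. On any $\Delta$-regular network of girth at least $2t+4$, every $t$-round protocol has loss at least $\kappa(1-2Z/\Delta)$.*

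*Proof:* Here $y_j^\circ=\Delta^\Delta/(\Delta+1)^{\Delta+1}$ for every $j$. Write $z_m=z_m(\kappa)$ and fix $i$. Give each player at distance $\rho\le t+1$ from $i$ the probability $z_{t+2-\rho}/(\Delta+1)$, and give all other players probability zero.

Let $j$ be at distance $\rho\le t+1$, and put $k=t+2-\rho$. By the girth condition, at least $\Delta-1$ neighbors of $j$ are at distance $\rho+1$. These use the probability $z_{k-1}/(\Delta+1)$, and no player uses more than $Z/(\Delta+1)$.

Put $a=z_{k-1}-1$, so that $z_k=\kappa e^a$. Then $-1\le a\le\ln Z$, and hence $a^2\le Z$. We obtain
$$\frac{T_j(q)}{y_j^\circ}\ge\kappa e^a\Big(1-\frac a\Delta\Big)^{\Delta-1}\Big(1-\frac{Z-1}\Delta\Big).$$
Since $e^a\ge(1+a/\Delta)^\Delta$,
$$e^a\Big(1-\frac a\Delta\Big)^{\Delta-1}\ge\Big(1+\frac a\Delta\Big)\Big(1-\frac{a^2}{\Delta^2}\Big)^{\Delta-1}\ge\Big(1-\frac1\Delta\Big)\Big(1-\frac Z\Delta\Big).$$
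Thus $T_j(q)/y_j^\circ\ge\kappa(1-2Z/\Delta)$, and Lemma 2 applies. $\blacksquare$

### C. Networks of Small Degree

Proposition 2 is weak when $\Delta$ is small, and its networks have size exponential in $t$. The next construction has degrees at most three and trades loss against size.

**Proposition 3.** *Let $\tau=t+1$, and let $\ell$ be an integer with $1\le\ell\le\tau$. There is a connected network with degrees at most $3$ and at most $2\ell\cdot3^{7\tau/\ell}$ players on which every $t$-round protocol has loss at least $\exp\big(1/(768\ell^2\tau^2)\big)$.*

*Proof:* Take a $3$-regular graph from Theorem 1 with $g=\lceil6\tau/\ell\rceil\le7\tau/\ell$. Replace each edge by a path of $\ell$ edges. The resulting network obeys the stated size bound and has girth at least $6\tau\ge4\tau+2$.

Fix $i$, and choose a player $o$ of degree three within distance $\ell/2$ of $i$. Every member of $B(i,\tau)$ is at distance less than $2\tau$ from $o$. The ball $B(o,2\tau)$ induces a tree, which branches at the distances divisible by $\ell$. Define
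$$\beta_\rho=\ell+(\rho\bmod\ell),\qquad f_j=\sum_{\rho=\operatorname{dist}(o,j)}^{2\tau-1}\beta_\rho,$$
where an empty sum is zero. Then $0\le f_j\le H$ with $H=4\ell\tau$. Moreover, if $\rho=\operatorname{dist}(o,j)<2\tau$, then
$$\sum_{k\sim j}(f_j-f_k)\ge1. \tag{6}$$
Indeed, the sum is $3\ell$ at $o$. It is $\beta_\rho-\beta_{\rho-1}=1$ at a player of degree two, and $2\beta_\rho-\beta_{\rho-1}=1$ at any other player of degree three.

Put $\eta=1/(24H^2)$ and $q_j=(1+\eta d_jf_j)/(d_j+1)$. Then
$$\frac{T_j(q)}{y_j^\circ}=(1+\eta d_jf_j)\prod_{k\sim j}(1-\eta f_k).$$
Use (6) and the inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$. For $j\in B(i,\tau)$, this gives
$$\ln\frac{T_j(q)}{y_j^\circ}\ge\eta-12\eta^2H^2=\frac1{48H^2}=\frac1{768\ell^2\tau^2}.$$
Lemma 2 completes the proof. $\blacksquare$

## VI. The Optimal Number of Rounds

### A. Networks of Given Degree

**Proposition 4.** *Let $\Delta\ge3$.*

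*(a) For fixed $t\ge0$, $K_t(\Delta)=(e+o(1))\ln^{(t+1)}\Delta$ as $\Delta\to\infty$.*

*(b) For $\Delta^{-1/2}\le\epsilon\le1$,*
$$t_{\rm deg}(\Delta,\epsilon)=\pi\sqrt{2/\epsilon}+\ln^*\Delta+O(1).$$

*(c) For all $0<\epsilon\le1$, $1+t_{\rm deg}(\Delta,\epsilon)=\Theta(\epsilon^{-1/2}+\ln^*\Delta)$.*

*Protocol (4) attains all three upper bounds.*

*Proof:* Theorem 1 supplies the networks required by Proposition 2.

(a) Fix $\gamma\in(0,1)$ and put $L=\ln^{(t+1)}\Delta$. Both $\ln^{(t+1)}(\Delta+1)$ and $\ln^{(t+1)}(\Delta/\ln\Delta)$ equal $(1+o(1))L$. For large $\Delta$, Lemma 1(a) therefore gives
$$z_{t+2}\big((1+\gamma)eL\big)\ge\Delta+1,\qquad z_{t+2}\big((1-\gamma)eL\big)\le\Delta/\ln\Delta.$$
By Propositions 1 and 2,
$$(1-\gamma)(1-2/\ln\Delta)\,eL\le K_t(\Delta)\le(1+\gamma)eL.$$
Since $\gamma$ is arbitrary, the claim follows.

(b) For every $0<\epsilon\le1$, Proposition 1 and Lemma 1(b) give the upper bound. For the lower bound, we may assume $\Delta\ge81$, since otherwise all terms are bounded. Put
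$$Z=\Delta^{1/4},\qquad x=2Z/\Delta\le2/27,\qquad \epsilon'=\epsilon+2x\le2.$$
Then $e^{\epsilon'}(1-x)>e^\epsilon$. By Proposition 2, a $t$-round protocol with loss at most $e^\epsilon$ requires $z_{t+2}(e^{\epsilon'})>Z$. Hence
$$t+2\ge\nu(\epsilon',Z)=\pi\sqrt{2/\epsilon'}+\ln^*\Delta+O(1).$$
Finally, $\epsilon^{-1/2}-\epsilon'^{-1/2}\le x\epsilon^{-3/2}\le2$.

(c) The upper bound was obtained in (b). The lower bound $\Omega(\ln^*\Delta)$ follows from (b) with $\epsilon=1$. The lower bound $\Omega(\epsilon^{-1/2})$ follows from Proposition 3 with $\ell=1$. $\blacksquare$

The bounds are close enough to give exact values. For $K=2$, the numbers $z_1,\dots,z_5$ are approximately $0.736$, $1.536$, $3.417$, $22.42$ and $4.0\times10^9$. For $\kappa=2.1$, we have $z_4<48$, and $2.1(1-96/\Delta)>2$ when $\Delta>2016$. Thus, for $2017\le\Delta\le10^9$, *three rounds are necessary and sufficient* to guarantee half of every feasible target.

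### B. Networks of Given Size

When the network is not exponentially large, high accuracy can be reached faster. Each player simulates many iterations on a small ball, and Carne's bound controls the resulting error.

**Proposition 5.** *For $N\ge2$ and $1/N\le\epsilon\le1$,*
$$1+t_{\rm size}(N,\epsilon)=\Theta\Big(\ln^*N+\min\{\epsilon^{-1/2},\ \epsilon^{-1/4}\sqrt{\ln N}\}\Big).$$

*Proof of the lower bound:* We may assume that $N$ is large. Suppose that $t$ rounds suffice, and put $\tau=t+1$.

If $t\le\ln^*N$, take $\Delta=\lfloor\ln N\rfloor$. Theorem 1 gives a network for Proposition 2 with at most $\Delta^{2t+4}\le N$ players. Choose $\kappa=e^2$ and $Z=\Delta/4$. Since $e^2/2>e^\epsilon$, we must have $t+2\ge\nu(2,\Delta/4)$. Thus $t\ge\ln^*N-O(1)$ in every case.

For the second term, we may assume $\tau\le\sqrt N/2$, because $\epsilon^{-1/4}\sqrt{\ln N}\le N^{1/4}\sqrt{\ln N}$. Take $\ell=\lceil16\tau/\ln N\rceil\le\tau$. Then $3^{7\tau/\ell}\le\sqrt N$, so the network of Proposition 3 has at most $N$ players. It follows that $\ell\tau\ge(768\epsilon)^{-1/2}$. If $\ell=1$, this gives $\tau=\Omega(\epsilon^{-1/2})$. Otherwise $\ell\le32\tau/\ln N$, which gives $\tau=\Omega(\epsilon^{-1/4}\sqrt{\ln N})$.

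*Proof of the upper bound:* If $\epsilon^{-1/2}\le\ln N$, use Proposition 1 with $\Delta=N-1$. Assume now that $\epsilon^{-1/2}>\ln N$, and put $\delta=\epsilon/3$. Let $n\ge1$ be least with $z_{n+1}(e^\delta)\ge N$. By Lemma 1(b), $n=O(\epsilon^{-1/2})$.

Let $T(\bar q)\succeq y$. From here on, $q^{(m)}$ and $q^*$ denote the iterates and the NE for the reduced targets $e^{-\delta}y$. The vector $e^{-\delta}\bar q$ meets these targets, so $q^*\preceq e^{-\delta}\bar q$. Let $p$ be given by (4) with this $n$ and $K=e^\delta$. Proposition 1 and the bound $b\le1+1/N\le3/2$ give
$$T(p)\succeq e^{-2\delta}y,\qquad 1-p_j\ge\frac{1-e^{-\delta}}{b}\ge\frac\delta2. \tag{7}$$
We show that $p$ can be approximated from small balls.

First we bound the sensitivity of the iteration. The function $\psi(s)=-\ln(1-e^s)$ is increasing and convex. Put
$$r_j=\psi'(\ln q_j^*)=\frac{q_j^*}{1-q_j^*}\le\frac1\delta,\qquad \mathbf D=\operatorname{diag}(r_j).$$
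The positive vector $h_j=\ln(\bar q_j/q_j^*)$ satisfies
$$h_j\ge\sum_{k\sim j}\big[\psi(\ln\bar q_k)-\psi(\ln q_k^*)\big]\ge(\mathbf{AD}h)_j.$$
Hence the nonnegative matrix $\mathbf{AD}$ has spectral radius at most $1$. So does the similar matrix $\mathbf S=\mathbf D^{1/2}\mathbf A\mathbf D^{1/2}$.

Now let player $i$ collect the subnetwork induced on $B(i,R)$, together with its targets, in $R+1$ rounds. It simulates (1) for the reduced targets, keeping all outside players silent. Call the resulting iterates $\hat q^{(m)}$. By monotonicity, $\hat q^{(m)}\preceq q^{(m)}$. Define
$$\xi_j^{(m)}=\ln\frac{1-\hat q_j^{(m)}}{1-q_j^{(m)}}\ \ge\ q_j^{(m)}-\hat q_j^{(m)}\ \ge\ 0.$$
For $j$ inside the ball, $\ln q_j^{(m+1)}-\ln\hat q_j^{(m+1)}=(\mathbf A\xi^{(m)})_j$. Since $\psi'\le r_j$ below $\ln q_j^*$, we get $\xi_j^{(m+1)}\le r_j(\mathbf A\xi^{(m)})_j$. For $j$ outside the ball, $\xi_j^{(m+1)}\le-\ln(1-q_j^*)\le r_j$.

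Let $\chi$ be the indicator vector of the outside players. Then $\xi^{(m+1)}\preceq\mathbf{DA}\xi^{(m)}+\mathbf D\chi$ and $\xi^{(0)}=0$. Therefore
$$\xi^{(m)}\preceq\sum_{l<m}\mathbf D^{1/2}\mathbf S^l\mathbf D^{1/2}\chi.$$
By Theorem 2, $\xi_i^{(m)}\le2nN\delta^{-1}e^{-R^2/2n}$ for $m\le n$. This is at most $\eta=\delta^2/(4N)$ if we take
$$R=\Big\lceil\sqrt{2n\ln(8nN^2/\delta^3)}\Big\rceil=O(\epsilon^{-1/4}\sqrt{\ln N}),$$
where the last estimate uses $\epsilon\ge1/N$.

Finally, player $i$ evaluates (4) on its simulated iterates and adds $\eta$. Its output lies in $[p_i,p_i+\eta]$. When all players do so, (7) shows that the throughput of $i$ is at least
$$T_i(p)(1-2\eta/\delta)^N\ge e^{-2\delta}(1-\delta/2)\,y_i\ge e^{-\epsilon}y_i.\qquad\blacksquare$$

### C. Target Rates Outside the Feasible Region

We now consider the adjustment problem raised in [3], with weighted max-min fairness as the criterion. For any positive demands $y$, let
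$$\theta^*=\max_q\min_iT_i(q)/y_i.$$
This is the largest factor for which $\theta^*y$ is feasible. The players do not know it.

**Proposition 6.** *Let $K\ge1$ and $z_{t+2}(K)\ge\Delta+1$. There is a deterministic $(3t+3)$-round protocol that achieves $T(p)\succeq\theta^*y/K$ for all positive demands on all networks with degrees at most $\Delta$.*

*Proof:* In $2t+3$ rounds, each player $j$ collects the subnetwork induced on $B(j,2t+2)$ and computes its largest feasible factor $\theta_j$. Feasibility passes to induced subnetworks, so $\theta_j\ge\theta^*$. The players then run protocol (4) with the adjusted targets $\theta_jy_j$.

Fix $i$, and choose $j\in B(i,t+1)$ with the largest $\theta_j$. Since $B(i,t+1)\subseteq B(j,2t+2)$, the adjusted targets are feasible on the subnetwork induced on $B(i,t+1)$. The outputs of $i$ and its neighbors are the same on this subnetwork as on the whole network. Proposition 1 now gives $T_i(p)\ge\theta_iy_i/K\ge\theta^*y_i/K$. $\blacksquare$

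Conversely, any protocol with this guarantee has loss at most $K$, because $\theta^*\ge1$ for feasible $y$. For $K=e^\epsilon$, $0<\epsilon\le1$ and $\Delta\ge3$, the tight order in Proposition 4(c) therefore holds for the adjustment problem as well.

## VII. Conclusions and Future Work

We have determined how far the game iteration of [3] can be accelerated, in the worst case over undirected networks and feasible targets. Averaging its iterates gives a protocol whose number of rounds is optimal up to an additive constant when $\Delta\ge3$ and $\Delta^{-1/2}\le\epsilon\le1$. For smaller $\epsilon$, it is optimal up to a constant factor. Longer messages, randomization and knowledge of the topology cannot improve these bounds. When the size of the network is bounded instead of its degrees, and $1/N\le\epsilon\le1$, the optimal order is attained by the same average or by its local simulation.

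Two questions remain. For fixed $\Delta$, we have not determined the leading constant as $\epsilon\to0$. Also, our lower bounds use regular graphs of large girth and their subdivisions, so fewer rounds may suffice for the geometric layouts simulated in [3].
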